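# Polynomial Multipliers in the Farkas Lemma for DC Programs of Finite Rank: the Optimal Degree up to a log log Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Farkas lemma of Dinh, Vallet and Nghia certifies an inequality $f-g\ge\alpha$ on a convex feasible set by one multiplier for each slope $x^*\in\operatorname{dom}g^*$. We ask how much is lost when the multiplier must be a polynomial of degree $d\ge2$ in $x^*$. We assume their closedness condition, that $\operatorname{dom}g^*$ is bounded and $n$-dimensional, and that a natural width $\Delta$ of the problem is positive and finite. The loss is then at most a constant times $\Delta\min\{n\ell_n/d,\ n^{1/2}d^{-1/4}\}$, where $\ell_n=1+\log(1+\log n)$. An explicit program with $2n$ linear constraints loses at least a constant times $\Delta\min\{n/d,(n/d)^{1/2}\}$. All constants are absolute. Thus the worst-case degree needed for a small relative error $\epsilon$ is $n/\epsilon$, up to a factor $O(\ell_n)$. The upper bounds also hold for polynomial approximation of Lipschitz convex functions in an arbitrary norm, and for polynomial decision rules under complete recourse with a Lipschitz value function.

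Keywords: Farkas lemma, DC programs, Toland-Fenchel-Lagrange duality, polynomial decision rules, barycentric coordinates

Mathematics Subject Classification: 90C26, 90C46, 41A10, 52A21

## 1. Introduction

For a convex inequality, a Farkas certificate is a single multiplier. For a difference of convex functions it is a whole family of multipliers. Consider

$$\text{(P)}\qquad \inf\,[f(x)-g(x)]\quad\text{subject to}\quad x\in C,\ h(x)\in-S .$$

Dinh, Vallet and Nghia [5, Theorem 4.2] proved under a closedness condition (CC) that $\inf(\mathrm P)\ge\alpha$ if and only if each $x^*$ admits $\lambda\in S^+$ with

$$f(x)+\lambda h(x)\ge (x^*,x)-g^*(x^*)+\alpha,\qquad\forall x\in C. \tag{1}$$

Their dual problem accordingly has the form $\inf_{x^*}\max_\lambda$. To obtain a certificate with finitely many coefficients, and a dual whose outer operation is a maximization, one may require $\lambda$ to be a polynomial in $x^*$. This paper measures how far that improvement can go.

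Let $n$ be the dimension of $\operatorname{dom}g^*$. Let $\Gamma(n,d)$ be the largest relative loss caused by using polynomials of degree $d$, over the problems satisfying (CC) and the boundedness assumption (H) of Section 2. Put $\ell_n:=1+\log(1+\log n)$. Our main result (Theorem 5.3) gives absolute constants $c_0,c_1>0$ such that, for $n\ge1$ and $d\ge2$,

$$c_0\min\Big\{\frac nd,\sqrt{\frac nd}\Big\}\ \le\ \Gamma(n,d)\ \le\ c_1\min\Big\{\frac{n\,\ell_n}{d},\ \frac{\sqrt n}{d^{1/4}}\Big\}. \tag{2}$$

The upper bound does not depend on the number of constraints or on the size of the multipliers. For $d\ge n$ the two sides agree up to $O(\ell_n)$. We do not know whether $\ell_n$ can be removed, and for $d<n$ a larger gap remains. The upper bound is an existence result and comes with no efficient algorithm.

Multipliers depending on $x^*$ are decision rules in the sense of robust optimization. Selvi, Ben-Tal, Brekelmans and den Hertog [14] used this viewpoint, with affine rules, for convex maximization. Bertsimas and Goyal [3] studied the worst case of affine rules in linear models, and Bertsimas, Iancu and Parrilo [4] proposed a hierarchy of polynomial rules.

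The closest quantitative tools come from approximation theory and convex geometry. On the Euclidean ball, the order $n/d$ for approximation of Lipschitz functions is due to Newman and Shapiro [11]. Passing to another norm through John's ellipsoid costs a factor $\sqrt n$. A better device is a Gaussian kernel fitted to the norm, as in Banaszczyk's transference theorem [1]. Its cost is the product $MM^*$ of mean norms, which is $O(\log n)$ in a suitable position [6, 12] and is at least of order $\sqrt{\log n}$ for the cube. The natural benchmarks are therefore $n\log n/d$ for high degrees and the Kadec-Snobar order $\sqrt n$ [9] for low degrees.

The bound (2) improves both: it replaces $\log n$ by $\log\log n$, and it divides $\sqrt n$ by a power of $d$. Our kernels are not convolutions. They are adapted to a probability measure on the slopes, and a minimax argument then removes that measure.

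Section 2 contains notation and quoted results. Section 3 constructs polynomial barycentric coordinates. Section 4 derives the Farkas lemma, and Section 5 treats duality and the lower bound. Section 6 records two consequences for convex problems.

## 2. Preliminaries

We use the setting of [5]. The spaces $X,Z$ are Hausdorff locally convex, $C\subset X$ is closed and convex, and $S\subset Z$ is a closed convex cone with dual cone $S^+$. The mapping $h:X\to Z$ is $S$-convex, and $\lambda h:=\lambda\circ h$ is l.s.c. for $\lambda\in S^+$. The functions $f,g$ are proper, l.s.c. and convex. The feasible set $A:=C\cap h^{-1}(-S)$ is assumed to meet $\operatorname{dom}f$. Conjugates are marked by a star, and $\delta_A$ is the indicator function of $A$. The closedness condition is

(CC) $\quad\operatorname{epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda h)^*+\operatorname{epi}\delta_C^*$ is weak\*-closed.

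For $x^*,u,v\in X^*$ and $\lambda\in S^+$, set

$$\Phi(x^*,\lambda,u,v):=f^*(u)+(\lambda h)^*(v)+\delta_C^*(x^*-u-v).$$

Each term is a supremum of affine functions of $(x^*,\lambda,u,v)$, so $\Phi$ is jointly convex. Moreover,

$$\Phi(x^*,\lambda,u,v)\ge(x^*,x)-f(x)-\lambda h(x),\qquad\forall x\in C. \tag{3}$$

**Proposition 2.1** ([5, Proposition 3.3]). *Under* (CC), *for every $x^*\in X^*$ one has $(f+\delta_A)^*(x^*)=\min\Phi(x^*,\lambda,u,v)$, the minimum over $\lambda\in S^+$ and $u,v\in X^*$ being attained.*

Write $D:=\operatorname{dom}g^*$. The **rank** of (P) is the dimension $n$ of the affine hull of $D$. The **width** of (P) is

$$\Delta:=\sup\{(x_1^*-x_2^*,x_1-x_2)\mid x_1^*,x_2^*\in D,\ x_1,x_2\in A\cap\operatorname{dom}f\}.$$

Our boundedness assumption is

(H) $\quad 1\le n<\infty$, $D$ is bounded, and $0<\Delta<\infty$.

Apart from the degenerate case $\Delta=0$, it holds whenever $X$ is finite-dimensional, $g$ is Lipschitz and $A$ is bounded.

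A **rule of degree $d$** is a polynomial map $x^*\mapsto(\lambda(x^*),u(x^*),v(x^*))$ of degree at most $d$ on the affine hull of $D$, with coefficients in $Z^*\times X^*\times X^*$, such that $\lambda(x^*)\in S^+$ for all $x^*\in D$.

We need two classical facts. The Euclidean norm is written $|\cdot|$.

**Lemma 2.2** (John; see [2, Theorem 2.3.1]). *Let $\|\cdot\|$ be a norm on $\mathbb R^n$. After a linear change of coordinates, $|y|\le\|y\|$ for all $y$, and there are finitely many $b_j\in\mathbb R^n$ and $\kappa_j>0$ with*

$$\|b_j\|=1,\qquad\sum_j\kappa_j=n,\qquad\sum_j\kappa_j(y\cdot b_j)b_j=y\quad\forall y\in\mathbb R^n.$$

**Lemma 2.3** (Richter [13]). *The integral of an integrable map with values in a finite-dimensional space, with respect to a positive $\sigma$-finite measure, is a finite nonnegative combination of values of that map.*

## 3. Polynomial barycentric coordinates

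In this section $\|\cdot\|$ is a norm on $\mathbb R^n$ with closed unit ball $B$ and dual norm $\|\cdot\|_*$. Coordinates are chosen as in Lemma 2.2. Let $\mathcal P_d$ be the set of real polynomials of degree at most $d$ that are nonnegative on $B$.

A **barycentric system of degree $d$** is a finite family $(p_i,y_i)$ in $\mathcal P_d\times\mathbb R^n$ such that

$$\sum_ip_i(y)=1,\qquad\sum_ip_i(y)y_i=y .$$

The nodes $y_i$ may lie outside $B$. For a convex function $\psi:\mathbb R^n\to\mathbb R$, the **defect** of the system is the function $\sum_ip_i(y)\psi(y_i)-\psi(y)$. It is nonnegative on $B$.

**Theorem 3.1.** *There is an absolute constant $c_1$ with the following property. If $\psi:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz for $\|\cdot\|$, and $d\ge2$, then some barycentric system of degree $d$ has defect smaller than*

$$\omega(n,d):=c_1\min\{n\ell_n/d,\ n^{1/2}d^{-1/4}\}$$

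*everywhere on $B$.*

Fix such a $\psi$, normalized by $\psi(0)=0$. Let $\epsilon_d$ be the infimum, over systems of degree $d$, of the maximum of the defect on $B$.

### 3.1. Reduction to averages

**Lemma 3.2.** *Let $m\ge1$ and $\epsilon>0$. Suppose that for every finitely supported probability measure $\nu$ on $B$ there are finite families $(p_i,y_i)$ and $(q_j,z_j)$ in $\mathcal P_m\times\mathbb R^n$, with $\sum_ip_i\le1$ on $B$, such that*

$$\int\Big[\sum_ip_i\psi(y_i)+\sum_jq_j\|z_j\|-\psi\Big]d\nu+\sqrt n\,\Big(\int|e|^2d\nu\Big)^{1/2}\le\epsilon, \tag{4}$$

*where $e(y):=y-\sum_ip_i(y)y_i-\sum_jq_j(y)z_j$. Then $\epsilon_{2m}\le\epsilon$.*

**Proof.** Fix $\nu$. We first remove the error $e$ by an argument of Kadec-Snobar type [9]. For $\eta>0$, add to the second family the pairs

$$\Big(\frac{\kappa_j}{4\eta}(\eta\pm e\cdot b_j)^2,\ \pm b_j\Big),$$

whose degree is at most $2m$. They contribute exactly $e$ to $\sum q_jz_j$, and $n\eta/2+|e|^2/(2\eta)$ to $\sum q_j\|z_j\|$. The infimum over $\eta$ of the integral of the latter is the last term of (4). So, at degree $2m$ and with an arbitrarily small loss, we may assume $e=0$.

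Take $Q>\max_B\sum q_j$, $0<t<1/Q$ and $\theta:=1-tQ$. The pairs

$$(\theta p_i,\ y_i/\theta),\qquad(tq_j,\ z_j/t),\qquad\Big(1-\theta\sum p_i-t\sum q_j,\ 0\Big)$$

form a barycentric system. We have $t\psi(z_j/t)\le\|z_j\|$, and $\theta\psi(y_i/\theta)\to\psi(y_i)$ as $t\to0$. Hence the set $\mathcal D$ of defects of systems of degree $2m$ satisfies

$$\inf_{F\in\mathcal D}\int F\,d\nu\le\epsilon. \tag{5}$$

The set $\mathcal D$ is convex, since systems can be mixed, and it lies in a finite-dimensional space of continuous functions on $B$. By Lemma 2.3, (5) extends to every Borel probability measure on $B$.

Suppose $\epsilon<\epsilon'<\epsilon_{2m}$. Then $\mathcal D$ misses the open convex set of continuous functions with maximum less than $\epsilon'$. A separating functional must be positive. After normalization it is a probability measure $\nu$ with $\int F\,d\nu\ge\epsilon'$ for all $F\in\mathcal D$, contradicting (5). □

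By Lemma 2.3 applied to the pairs $(qz,q\|z\|)$, the sums over $j$ in Lemma 3.2 may be replaced by absolutely convergent integrals. Taking both families empty gives

$$\epsilon_2\le1+\sqrt n. \tag{6}$$

### 3.2. High degrees

The first family below is the square-root measurement of quantum information theory [8], applied to exponentials. It preserves $\nu$, so it costs nothing on average, but its barycenter is wrong. The correction compares the Hermitian and skew-Hermitian parts of a matrix with real spectrum. Such comparisons lose a logarithm, as in Kahan's theorem [10]. Here the comparison is needed only on a range of length about $\log n$, which explains $\ell_n$.

**Proposition 3.3.** *For every integer $k\ge\sqrt n$, one has $\epsilon_{4k}\le400\,n\ell_n/k$.*

**Proof.** Fix $\nu$, with masses $\nu_j>0$ at distinct points $y_1,\dots,y_N\in B$. Set

$$\Omega:=k/6,\qquad\beta:=36n/k,\qquad L:=1+\log n .$$

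*Step 1: a measure on frequencies.* Let $\gamma$ be the probability measure on $\mathbb R^n$ with density proportional to $(\Omega-\|\xi\|_*)_+^4$. Let $\zeta(\xi)$ be minus the gradient of the logarithm of this density. Almost everywhere for $\gamma$, we have $\|\zeta(\xi)\|=4/(\Omega-\|\xi\|_*)$. Polar integration gives

$$\int\|\zeta\|^4d\gamma=\Big(\frac4\Omega\Big)^4\binom{n+4}4\le5\Big(\frac{4n}\Omega\Big)^4\le\beta^4. \tag{7}$$

The density is Lipschitz with compact support, so integration by parts gives

$$\int e^{\mathrm i\xi\cdot y}\zeta(\xi)\,d\gamma=\mathrm iy\int e^{\mathrm i\xi\cdot y}\,d\gamma. \tag{8}$$

*Step 2: matrices.* Inner products are conjugate-linear in the first variable, and Hilbert norms are written $\|\cdot\|_2$. Define $V:\mathbb C^N\to L^2(\gamma)$ by $Vc=\sum_jc_j\sqrt{\nu_j}\,e^{\mathrm i\xi\cdot y_j}$. It is injective, so $V=JT$ with $J$ an isometry and $T=(V^*V)^{1/2}$ positive definite. Let $\chi_j$ be the $j$-th column of $T$ divided by $\sqrt{\nu_j}$. Then

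$$J\chi_j=e^{\mathrm i\xi\cdot y_j},\qquad\|\chi_j\|_2=1,\qquad\sum_j\nu_j\chi_j\chi_j^*=T^2 .$$

Write $\chi^l$ for the $l$-th coordinate of $\chi$. The diagonal of $T^2$ is $(\nu_l)$, and the unitary matrices $T^{\mathrm it}$ commute with $T^2$. Therefore, for all $l,t,\xi$,

$$\sum_j\nu_j|\chi_j^l|^2=\nu_l,\qquad\sum_j\nu_j|(JT^{\mathrm it}\chi_j)(\xi)|^2=\sum_j\nu_j|(J\chi_j)(\xi)|^2=1. \tag{9}$$

The matrices $Y,M,W,R$ below have entries in $\mathbb C^n$; equivalently, each is an $n$-tuple of Hermitian matrices. Put

$$Y:=\operatorname{diag}(y_1,\dots,y_N),\qquad M\chi:=J^*(\zeta\,J\chi),\qquad W:=\tfrac12(TYT^{-1}+T^{-1}YT).$$

Since $TYT^{-1}\chi_j=y_j\chi_j$, we have $\langle\chi_j,W\chi_j\rangle=y_j$. By (8), $TMT=\mathrm i(T^2Y-YT^2)$.

Use indices $a,b$ for an orthonormal eigenbasis of $T$, with eigenvalues $s_a$, and put $x_{ab}:=\log(s_a/s_b)$. In this basis $M_{ab}=2\mathrm i\sinh(x_{ab})Y_{ab}$ and $W_{ab}=\cosh(x_{ab})Y_{ab}$. Hence

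$$W_{ab}-Y_{ab}=\frac1{2\mathrm i}\tanh(x_{ab}/2)\,M_{ab}. \tag{10}$$

*Step 3: a representation of $y_j$.* Define

$$w(t):=\frac{1-\cos Lt}{2\sinh\pi t},\qquad r(x):=\frac12\Big(\tanh\frac{x+L}2+\tanh\frac{x-L}2\Big)=\frac{\sinh x}{\cosh x+\cosh L}.$$

Then $|r(x)|\le e^{|x|-L}$. The formula $\int_0^\infty\frac{\sin tx}{\sinh\pi t}\,dt=\frac12\tanh\frac x2$ (see [7, 3.981]) yields

$$\int_{\mathbb R}w(t)e^{-\mathrm itx}dt=\frac1{2\mathrm i}\big(\tanh(x/2)-r(x)\big).$$

Splitting the integral at $|t|=1/L$, we also get

$$\int_{\mathbb R}|w|\,dt\le\frac1{4\pi}+\frac2\pi\log\coth\frac\pi{2L}\le1+\log L=\ell_n. \tag{11}$$

Put $R_{ab}:=r(x_{ab})M_{ab}/(2\mathrm i)$. Then (10) becomes $W=Y+\int w(t)T^{-\mathrm it}MT^{\mathrm it}dt+R$. Evaluating at $\chi_j$ gives

$$y_j=\sum_l|\chi_j^l|^2y_l+\iint|(JT^{\mathrm it}\chi_j)(\xi)|^2\,w(t)\zeta(\xi)\,d\gamma\,dt+\langle\chi_j,R\chi_j\rangle. \tag{12}$$

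*Step 4: two small terms.* Since $r(0)=0$, we can write $R=R'+R'^*$, where $R'$ retains the entries with $s_a>s_b$. For those entries, $s_b|r(x_{ab})|\le e^{-L}s_a$. Thus

$$\begin{aligned}\sum_j\nu_j|\langle\chi_j,R\chi_j\rangle|^2&\le4\sum_j\nu_j\|R'\chi_j\|_2^2=4\sum_{s_a>s_b}s_b^2|R_{ab}|^2\le e^{-2L}\sum_{a,b}s_a^2|M_{ab}|^2\\&=e^{-2L}\sum_j\nu_j\|M\chi_j\|_2^2\le e^{-2L}\int|\zeta|^2d\gamma\le\frac{\beta^2}n .\end{aligned} \tag{13}$$

Let $\zeta_0$ equal $\zeta$ where $\|\zeta\|\le\beta\sqrt n$, and $0$ elsewhere. Each $|JT^{\mathrm it}\chi_j|^2d\gamma$ is a probability measure. By Jensen's inequality, (9) and (7), for every $t$,

$$\sum_j\nu_j\Big|\int|JT^{\mathrm it}\chi_j|^2(\zeta-\zeta_0)\,d\gamma\Big|^2\le\int\|\zeta-\zeta_0\|^2d\gamma\le\frac{\beta^2}n. \tag{14}$$

*Step 5: polynomials.* Put $\tau:=2^{-k-1}$. For $y\in B$ and $\|\xi\|_*\le\Omega$, the Taylor polynomial of degree $k$ approximates $e^{\mathrm i\xi\cdot y}$ within $\Omega^{k+1}/(k+1)!\le\tau$. So the $\mathbb C^N$-valued polynomial

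$$\chi(y):=\frac1{1+\tau}\,J^*\sum_{l=0}^k\frac{(\mathrm i\xi\cdot y)^l}{l!}$$

satisfies $\|\chi(y)\|_2\le1$ on $B$ and $\|\chi(y_j)-\chi_j\|_2\le2\tau$. We apply Lemma 3.2 with $m=2k$, the nodes $y_l$, and

$$p_l(y):=|\chi(y)^l|^2,\qquad q_{t,\xi}(y):=|(JT^{\mathrm it}\chi(y))(\xi)|^2,\qquad z_{t,\xi}:=w(t)\zeta_0(\xi).$$

The second family is integrated against $d\gamma\,dt$. The coefficients of $q_{t,\xi}$ are uniformly bounded, so the integrals converge absolutely. Also $\sum p_l\le1$ on $B$.

At $y=y_j$ these weights differ from those in (12) by at most $4\tau$: in $\ell^1$ for the first family, and in $L^1(\gamma)$, for each $t$, for the second. Since $4\tau\le3/k^2$ and $k^2\ge n$, we have $4\tau\sqrt n\le\beta$ and $4\tau n\le3$.

Recall that $|\psi|\le1$ on $B$. By (7), (9) and (11), the first integral in (4) is at most

$$4\tau+\ell_n(\beta+4\tau\beta\sqrt n)\le\beta+4\ell_n\beta .$$

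By (11)–(14) and Minkowski's inequality, the last term in (4) is at most

$$\sqrt n\Big(\frac\beta{\sqrt n}+\frac{\ell_n\beta}{\sqrt n}+4\tau+4\tau\ell_n\beta\sqrt n\Big)\le2\beta+4\ell_n\beta .$$

The total is at most $11\ell_n\beta\le400\,n\ell_n/k$. □

### 3.3. Low degrees

**Proposition 3.4.** *For every integer $k\ge1$, one has $\epsilon_{4k}\le1+\big(n(n+k)/k\big)^{1/4}$.*

**Proof.** Fix a finitely supported $\nu$. Lift $y\in B$ to the unit vectors $y^\pm:=(y,\pm\sqrt{1-|y|^2})$ of $\mathbb R^{n+1}$, and let $\hat\nu$ be the average of the two lifts of $\nu$. If $F$ is a polynomial on $\mathbb R^{n+1}$, then $[F](y):=\frac12(F(y^+)+F(y^-))$ is a polynomial in $y$ of no larger degree.

For $z\in\mathbb R^{n+1}$, use multi-indices $\sigma$ to define

$$\varphi(z):=\Big(\sqrt{\tfrac{(k-1)!}{\sigma!}}\,z^\sigma\Big)_{|\sigma|=k-1},\qquad\varphi'(z):=\Big(\sqrt{\tfrac{k!}{\sigma!}}\,z^\sigma\Big)_{|\sigma|=k}.$$

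Both are unit vectors when $|z|=1$. For $i\le n$, define a matrix $E_i$ by $(E_ic)_\sigma:=\sqrt{(\sigma_i+1)/k}\;c_{\sigma+1_i}$, where $|\sigma|=k-1$ and $1_i$ is the $i$-th unit multi-index. The matrix $E_iE_i^{\top}$ is diagonal with entries $(\sigma_i+1)/k$, and

$$E_i\varphi'(z)=z_i\varphi(z),\qquad\sum_{i\le n}E_iE_i^{\top}\preceq\frac{n+k}k\,I. \tag{15}$$

Let $P:=\int\varphi\varphi^{\top}d\hat\nu$ and $P':=\int\varphi'\varphi'^{\top}d\hat\nu$; both have trace one. Fix $\theta>0$. For $t>0$ and $z'\in\operatorname{supp}\hat\nu$, put

$$F_{t,z'}(z):=\langle\varphi(z),e^{-\theta^2tP}\varphi(z')\rangle,\qquad G_{t,z'}(z):=\langle\varphi'(z'),e^{-tP'}\varphi'(z)\rangle .$$

Their coefficients decay exponentially in $t$, because $\varphi(z')$ and $\varphi'(z')$ lie in the ranges of $P$ and $P'$. For $|z|=1$,

$$\iint G_{t,z'}(z)^2\,d\hat\nu(z')\,dt=\int_0^\infty\langle\varphi'(z),P'e^{-2tP'}\varphi'(z)\rangle\,dt\le\frac12 ,$$

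and in the same way $\iint F_{t,z'}(z)^2\,d\hat\nu(z')\,dt\le1/(2\theta^2)$.

We apply Lemma 3.2 with $m=2k$ and an empty first family. The second family, integrated against $d\hat\nu(z')\,dt$, consists of the pairs

$$\Big(\frac1{4\theta}\big[(\theta F_{t,z'}\pm G_{t,z'})^2\big],\ \pm y'\Big),$$

where $y'\in B$ is formed by the first $n$ coordinates of $z'$. By the two bounds above, the first integral in (4) is at most $1+1/(2\theta)$.

On $B$ the error is $e=[\hat e]$, where, for $|z|=1$ and by (15),

$$\hat e_i(z):=z_i-\iint F_{t,z'}(z)G_{t,z'}(z)\,z'_i\,d\hat\nu(z')\,dt=\langle\varphi(z),(E_i-\tilde E_i)\varphi'(z)\rangle,$$

$$\tilde E_i:=\int_0^\infty e^{-\theta^2tP}E_iP'e^{-tP'}dt .$$

Take orthonormal eigenbases of $P$ and $P'$, with eigenvalues $\pi_a$ and $\pi'_b$. If $\pi'_b>0$, then $(\tilde E_i)_{ab}=\pi'_b(\theta^2\pi_a+\pi'_b)^{-1}(E_i)_{ab}$. Using $(s+s')^2\ge4ss'$ and (15), we obtain

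$$\begin{aligned}\int|e|^2d\nu\le\int|\hat e|^2d\hat\nu&\le\sum_{i,a}\ \sum_{b:\,\pi'_b>0}\pi'_b\Big(\frac{\theta^2\pi_a}{\theta^2\pi_a+\pi'_b}\Big)^2(E_i)_{ab}^2\\&\le\frac{\theta^2}4\operatorname{tr}\Big(P\sum_iE_iE_i^{\top}\Big)\le\frac{\theta^2(n+k)}{4k}.\end{aligned}$$

So (4) holds with $\epsilon=1+\frac1{2\theta}+\frac\theta2\sqrt{n(n+k)/k}$. Minimizing over $\theta$ gives the claim. □

**Proof of Theorem 3.1.** Let $k:=\lfloor d/4\rfloor$, so that $k\ge d/7$ when $d\ge4$. If $k\ge\sqrt n$, Proposition 3.3 gives $\epsilon_d\le2800\,n\ell_n/d$. Otherwise $d\le8\sqrt n$, and the same bound follows from (6).

For $4\le d\le n$, Proposition 3.4 gives $\epsilon_d\le3n^{1/2}d^{-1/4}$. For $d=2,3$ this follows from (6). For $d>n$ we have $n\ell_n/d\le\ell_nn^{-1/4}\cdot n^{1/2}d^{-1/4}$, and $\ell_nn^{-1/4}$ is bounded. Hence $\epsilon_d<\omega(n,d)$ for a large enough absolute constant $c_1$. □

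## 4. A Farkas lemma with polynomial multipliers

The next theorem is a polynomial version of the implications from (F1) to (F7) and (F3) in [5].

**Theorem 4.1.** *Assume* (CC) *and* (H). *Let $\alpha\in\mathbb R$ and $d\ge2$, and suppose that*

$$x\in C,\ h(x)\in-S\ \Longrightarrow\ f(x)-g(x)\ge\alpha .$$

*Then there is a rule of degree $d$ such that, for all $x^*\in D$,*

$$g^*(x^*)-\Phi\big(x^*,\lambda(x^*),u(x^*),v(x^*)\big)\ge\alpha-\Delta\,\omega(n,d). \tag{16}$$

*In particular,* (1) *holds for all $x^*\in D$ with $\lambda=\lambda(x^*)$ and with $\alpha-\Delta\,\omega(n,d)$ in place of $\alpha$.*

**Proof.** The hypothesis gives $(f+\delta_A)^*\le g^*-\alpha$. Fix $x_0^*\in D$ and $x_0\in A\cap\operatorname{dom}f$. Give the $n$-dimensional space spanned by $D-D$ the norm whose unit ball is $B:=\operatorname{cl}(D-D)$. On this space consider

$$\psi(y):=(f+\delta_A)^*(x_0^*+y)-(y,x_0)=\sup_{x\in A\cap\operatorname{dom}f}\{(y,x-x_0)+(x_0^*,x)-f(x)\}.$$

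It is finite at $0$, and each affine function in the supremum is $\Delta$-Lipschitz. Thus $\psi$ is finite, convex and $\Delta$-Lipschitz.

Apply Theorem 3.1 to $\psi/\Delta$ to obtain a system $(p_i,y_i)$. By Proposition 2.1, choose $\lambda_i\in S^+$ and $u_i,v_i\in X^*$ with $\Phi(x_0^*+y_i,\lambda_i,u_i,v_i)=(f+\delta_A)^*(x_0^*+y_i)$. Define

$$(\lambda,u,v)(x^*):=\sum_ip_i(x^*-x_0^*)\,(\lambda_i,u_i,v_i).$$

For $x^*\in D$, the point $y:=x^*-x_0^*$ lies in $B$. So the weights are nonnegative, $\lambda(x^*)\in S^+$, and $\sum_ip_i(y)(x_0^*+y_i)=x^*$. Linear terms do not affect the defect. Hence the convexity of $\Phi$ gives

$$\Phi\big(x^*,\lambda(x^*),u(x^*),v(x^*)\big)\le\sum_ip_i(y)\,(f+\delta_A)^*(x_0^*+y_i)\le(f+\delta_A)^*(x^*)+\Delta\,\omega(n,d).$$

This proves (16). The last assertion follows from (3). □

## 5. Duality with polynomial multipliers

### 5.1. The dual problem of degree $d$

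Restricting the Toland-Fenchel-Lagrange dual of [5] to rules of degree $d$ gives the value

$$\operatorname{val}_d(\mathrm P):=\sup_{\text{rules of degree }d}\ \inf_{x^*\in D}\big\{g^*(x^*)-\Phi\big(x^*,\lambda(x^*),u(x^*),v(x^*)\big)\big\}.$$

By (3) and $g=g^{**}$, we have $\operatorname{val}_d(\mathrm P)\le\inf(\mathrm P)$. Define

$$\Gamma(n,d):=\sup\ \frac{\inf(\mathrm P)-\operatorname{val}_d(\mathrm P)}{\Delta},$$

where the supremum is over all problems of rank $n$ with finite value that satisfy (CC) and (H). Theorem 4.1 shows that $\Gamma(n,d)\le\omega(n,d)$ for $d\ge2$.

### 5.2. A lower bound

We begin with a local inequality of Bernstein type.

**Lemma 5.1.** *For every $d\ge1$ there is a probability measure $\mu$ on $[-\frac12,\frac12]$ such that $\int|t|\,d\mu\le2/d$ and*

$$p'(0)^2\le192\,d^2\,p(0)\int p\,d\mu$$

*for every polynomial $p$ of degree at most $d$ that is nonnegative on $[-\frac12,\frac12]$.*

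**Proof.** Use normalized measure on the circle and the Fejér kernel

$$F(\theta)=\sum_{|l|\le d}\Big(1-\frac{|l|}{d+1}\Big)e^{\mathrm il\theta}=\frac{\sin^2((d+1)\theta/2)}{(d+1)\sin^2(\theta/2)} .$$

It has mean $1$ and satisfies $F(0)=d+1$, $F'(0)=0$ and $\frac23(d+1)\le\|F\|_2^2\le d+1$. Let $\mu$ be the law of $\frac12\sin\theta$ under the density $F^2/\|F\|_2^2$. Since $F\sin^2\theta\le4/(d+1)$, we get $\int t^2d\mu\le\frac32(d+1)^{-2}$. This gives the first assertion.

By the Fejér-Riesz theorem, $p(\frac12\sin\theta)=|q(\theta)|^2$ for a trigonometric polynomial $q$ with frequencies in $[0,d]$. Differentiating at $0$ gives $p'(0)^2\le16\,p(0)|q'(0)|^2$. The product $qF$ has frequencies in $[-d,2d]$. By the Cauchy-Schwarz inequality,

$$(d+1)^2|q'(0)|^2=|(qF)'(0)|^2\le4d^2(3d+1)\|qF\|_2^2\le12d^2(d+1)^2\int p\,d\mu .$$

The second assertion follows. □

Now consider the program in $X=C=\mathbb R^n$, with $f=0$ and $S=\mathbb R_+^{2n}$,

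$$\text{(E)}\qquad\inf\ \big[-\max\{\|x\|_\infty-1,0\}\big]\quad\text{subject to}\quad x_i-1\le0,\ \ -x_i-1\le0\quad(1\le i\le n).$$

Here $D$ is the unit ball of $\|\cdot\|_1$ and $g^*(y)=\|y\|_1$ on $D$. The rank is $n$, the width is $4$, and $\inf(\mathrm E)=0$. Condition (CC) holds because the set involved is a finitely generated cone.

**Proposition 5.2.** *For all $n,d\ge1$,*

$$\operatorname{val}_d(\mathrm E)\le-\frac1{3200}\min\Big\{\frac nd,\sqrt{\frac nd}\Big\}.$$

**Proof.** Suppose that a rule of degree $d$ has value at least $-\epsilon$, where $\epsilon\ge0$. Let $\lambda_i^\pm$ be its multipliers for the constraints $\pm x_i-1\le0$. Inequality (3) holds for every $x\in\mathbb R^n$. It forces, for $y\in D$,

$$\lambda_i^+(y)-\lambda_i^-(y)=y_i,\qquad\sum_i\big(\lambda_i^+(y)+\lambda_i^-(y)\big)\le\|y\|_1+\epsilon. \tag{17}$$

Put $\rho:=\min\{1,d/n\}/6400$. Let $y$ be a random vector with independent coordinates, each equal to $0$ with probability $1-\rho$ and otherwise drawn from $\mu$. Then $\mathbb E\|y\|_1\le2n\rho/d\le1/4$. By Markov's inequality, the event $U_i:=\{\sum_{j\ne i}|y_j|\le\frac12\}$ has probability at least $\frac12$.

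For a polynomial $p$ as in Lemma 5.1,

$$\mathbb E\,p(y_i)=(1-\rho)p(0)+\rho\int p\,d\mu\ge\Big(2\rho\,p(0)\int p\,d\mu\Big)^{1/2}\ge\frac{\sqrt\rho}{10d}\,|p'(0)| .$$

Fix the coordinates $y_j$, $j\ne i$, so that $U_i$ holds. As polynomials in $y_i$, both $\lambda_i^+$ and $\lambda_i^-$ are nonnegative on $[-\frac12,\frac12]$. By (17), their derivatives at $0$ differ by $1$. Therefore

$$\mathbb E\big[\mathbf 1_{U_i}(\lambda_i^++\lambda_i^-)(y)\big]\ge\frac{\sqrt\rho}{20d}.$$

If some $U_i$ holds, then $y\in D$. So (17) gives $\sum_i\mathbf 1_{U_i}(\lambda_i^++\lambda_i^-)(y)\le\|y\|_1+\epsilon$ for every outcome. Taking expectations and using $\sqrt\rho\le1/80$, we obtain

$$\epsilon\ge\frac{n\sqrt\rho}{20d}-\frac{2n\rho}d\ge\frac{n\sqrt\rho}{40d}=\frac1{3200}\min\Big\{\frac nd,\sqrt{\frac nd}\Big\}.\qquad\square$$

**Theorem 5.3.** *The estimates* (2) *hold for all $n\ge1$ and $d\ge2$, with $c_0=1/12800$ and the constant $c_1\ge1$ of Theorem* 3.1. *Consequently, for $0<\epsilon<c_0$, the least degree $d\ge2$ with $\Gamma(n,d)\le\epsilon$ satisfies*

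$$c_0\,\frac n\epsilon\ \le\ d\ \le\ \Big\lceil c_1\,\frac{n\,\ell_n}\epsilon\Big\rceil .$$

**Proof.** Theorem 4.1 and Proposition 5.2 give (2). The upper bound for $d$ is then immediate. If $\Gamma(n,d)\le\epsilon<c_0$, the left side of (2) forces $d>n$, and hence $c_0n/d\le\epsilon$. □

## 6. Consequences in the convex setting

Let $B$ be the unit ball of an arbitrary norm on $\mathbb R^n$, and let $d\ge2$.

**Corollary 6.1.** *If $\psi:B\to\mathbb R$ is convex and $1$-Lipschitz for this norm, there is a polynomial $p$ of degree at most $d$ with $\psi\le p\le\psi+\omega(n,d)$ on $B$.*

**Proof.** Extend $\psi$ to $\mathbb R^n$ by infimal convolution with the norm. Then take $p=\sum_i\psi(y_i)p_i$, with the system given by Theorem 3.1. □

**Corollary 6.2.** *Let $U$ be a real vector space and let $F:\mathbb R^n\times U\to\mathbb R\cup\{+\infty\}$ be convex. Assume that $\psi(y):=\inf_{u\in U}F(y,u)$ is finite and $1$-Lipschitz on all of $\mathbb R^n$. Then there is a polynomial map $u:\mathbb R^n\to U$ of degree at most $d$ such that*

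$$F(y,u(y))\le\psi(y)+\omega(n,d),\qquad\forall y\in B .$$

**Proof.** Take the system $(p_i,y_i)$ of Theorem 3.1. Since $B$ is compact, its defect is at most $\omega(n,d)-\eta$ for some $\eta>0$. Choose $u_i$ with $F(y_i,u_i)\le\psi(y_i)+\eta$, and put $u(y):=\sum_ip_i(y)u_i$. The convexity of $F$ gives the claim. □

## References

[1] W. Banaszczyk: Inequalities for convex bodies and polar reciprocal lattices in $\mathbb R^n$ II: Application of $K$-convexity, Discrete Comput. Geom. 16 (1996) 305–311.

[2] A. Barvinok: Thrifty approximations of convex bodies by polytopes, arXiv:1206.3993 (2012).

[3] D. Bertsimas, V. Goyal: On the power and limitations of affine policies in two-stage adaptive optimization, Math. Program. 134 (2012) 491–531.

[4] D. Bertsimas, D. A. Iancu, P. A. Parrilo: A hierarchy of near-optimal policies for multistage adaptive optimization, IEEE Trans. Automat. Control 56 (2011) 2809–2824.

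[5] N. Dinh, G. Vallet, T. T. A. Nghia: Farkas-type results and duality for DC programs with convex constraints, J. Convex Analysis 15 (2008) 235–262.

[6] T. Figiel, N. Tomczak-Jaegermann: Projections onto Hilbertian subspaces of Banach spaces, Israel J. Math. 33 (1979) 155–171.

[7] I. S. Gradshteyn, I. M. Ryzhik: Table of Integrals, Series, and Products, 7th ed., Academic Press, Amsterdam (2007).

[8] P. Hausladen, W. K. Wootters: A "pretty good" measurement for distinguishing quantum states, J. Modern Optics 41 (1994) 2385–2390.

[9] M. I. Kadec, M. G. Snobar: Certain functionals on the Minkowski compactum, Mat. Zametki 10 (1971) 453–457.

[10] W. Kahan: Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$, Proc. Amer. Math. Soc. 39 (1973) 235–241.

[11] D. J. Newman, H. S. Shapiro: Jackson's theorem in higher dimensions, in: On Approximation Theory (Oberwolfach, 1963), Birkhäuser, Basel (1964) 208–219.

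[12] G. Pisier: The Volume of Convex Bodies and Banach Space Geometry, Cambridge University Press, Cambridge (1989).

[13] H. Richter: Parameterfreie Abschätzung und Realisierung von Erwartungswerten, Bl. Deutsch. Ges. Versicherungsmath. 3 (1957) 147–162.

[14] A. Selvi, A. Ben-Tal, R. Brekelmans, D. den Hertog: Convex maximization via adjustable robust optimization, INFORMS J. Comput. 34 (2022) 2091–2105.
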